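# Restricted Shortest Paths with Few Tolls in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-negative integer costs, the Restricted Shortest Path (RSP) problem is solved by a dynamic program with one row for each cost value up to the optimum $C$. Every row requires a shortest path computation in the subgraph of zero-cost edges. We ask whether preprocessing this subgraph can make the time per row nearly linear in the number $k$ of the remaining edges. The answer is yes if the subgraph is a directed graph without a $K_h$ minor, for any fixed $h$. Under this assumption, we solve RSP on $n$ vertices exactly in expected time $\tilde O(nC^{36/37}+kC)$, whereas linear-time shortest paths give $O((n+k)C)$. The main tool is a data structure for such graphs. After $O(n^{10})$ preprocessing, any set $S$ of additively weighted vertices can be prepared in expected time $\tilde O(|S|)$ for exact nearest-site queries in polylogarithmic time. The constant factors depend on $h$, but the exponents do not.

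## 1 Introduction

The Restricted Shortest Path problem asks for a cheapest path that respects a bound on a second quantity, such as travel time. We study instances in which few edges cost anything, as in a road network with a limited number of toll roads.

**Definition 1.** An instance consists of a simple directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, costs $c:E\to\mathbb N_0$, resource values $r:E\to\mathbb R_{\ge0}$, vertices $s,t$ and a bound $R$. An $s$–$t$ path is *feasible* if its resource values sum to at most $R$. We assume that a feasible path exists and seek one of minimum cost $C_{\rm opt}$. Let $C:=\max\{1,C_{\rm opt}\}$.

Edges of positive cost are called *tolls*, and $k\ge1$ denotes their number. The other edges form the *free subgraph* $H$, in which resource values serve as lengths.

A directed graph is $K_h$-minor-free if its underlying undirected graph is. Throughout, $h$ is fixed and $O(\cdot)$ may hide factors depending on $h$. The notation $\tilde O(\cdot)$ also hides a power of $\log n$ whose exponent is independent of $h$. Arithmetic operations and table lookups take constant time. Our algorithms are randomised, but their answers are always correct.

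### 1.1 Related Work

Hassin's dynamic program [2] computes one row per cost value. Xue et al. [3] allow zero costs by solving a shortest path problem in each row. Holzmüller [1] makes the time for one row an explicit parameter of the analysis. Using [4], he shows that this time is linear for planar graphs. The algorithm of Tazari and Müller-Hannemann [5] extends this to $O(n+k)$ per row whenever $H$ is $K_h$-minor-free.

These algorithms search the same graph $H$ afresh in every row. Two standard kinds of preprocessing avoid this. A table of distances between the endpoints of the tolls gives rows in time $O(k^2)$. For planar $H$, the technique of Fakcharoenphol and Rao [6] gives $\tilde O(\sqrt{nk}+k)$. Recent approximation schemes [7, 8] reach near-linear time for fixed $\varepsilon$, but they relax both criteria and do not improve these exact bounds.

A row is closely related to an additively weighted Voronoi diagram of $H$. For planar graphs with sites on a constant number of faces, such diagrams can be built, after preprocessing, in time nearly linear in the number of sites [9–12]. These constructions use the fact that few faces meet three cells.

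That fact fails for the embeddings used to describe minor-free graphs. Draw a path in the plane together with a site adjacent to all of its vertices. Join a second site to the odd vertices of the path and a third site to the even ones. This graph has treewidth at most four, yet for suitable lengths every triangle of the drawing meets three cells. Recent data structures for minor-free directed graphs [13–15] take other routes, and their exponents depend on $h$.

### 1.2 Contribution

Only $O(k)$ entries of a row are ever read by later rows. We show that these entries can be computed in expected time $\tilde O(k)$ if $H$ is $K_h$-minor-free. The tolls may join arbitrary vertices, so $G$ itself need not exclude a minor. Table 1 compares the bounds.

**Table 1.** Time for one row. The last two row times are expected values, and $1\le\ell\le n$.

| Free subgraph | Preprocessing | Row | Source |
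|---|---|---|---|
| any | $\tilde O(k(m+n))$ | $O(k^2)$ | distance table |
| planar | $\tilde O(n)$ | $\tilde O(\sqrt{nk}+k)$ | via [6] |
| $K_h$-minor-free | none | $O(n+k)$ | [1, 5] |
| $K_h$-minor-free | $O(n^{10})$ | $\tilde O(k)$ | Corollary 19 |
| $K_h$-minor-free | $\tilde O(n\ell^9)$ | $\tilde O(k+n/\ell^{1/4})$ | Lemma 20 |

Including all preprocessing, the resulting exact algorithm takes expected time
$$\tilde O\big(\min\{nC^{36/37},\,n^{10}\}+kC\big).$$
For example, if $\sqrt n\le k\le n^{1-\Omega(1)}$ and $C\ge n^{\Omega(1)}$, this is polynomially faster than both earlier methods that apply to minor-free graphs. There is no gain when $k=\Omega(n)$.

We never construct the Voronoi diagram of all sites. Instead, we use a few shortest paths from a small random sample of sites to cut the graph so that few cells are met.

Several ideas come from earlier work:

- Separators in Voronoi diagrams of planar graphs were used by Marx and Pilipczuk [16]. Pilipczuk, van Leeuwen and Wiese [17] combined them with random sampling in the style of Clarkson and Shor [18].
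- The use of root paths and of a hub in each vortex follows [19, 20].
- The reduction to a central bag follows [21].
- Cabello [9] tabulated diagrams of three sites.
- Chan [22] moved troublesome sites to a further structure.

Our main step is to find such a separator in polylogarithmic time per site, even in the presence of handles and vortices, from tables whose size has an absolute exponent.

Section 2 reduces rows to nearest-site queries. Section 3 develops the data structure, and Section 3.4 contains the main results.

## 2 Rows for Integer Cost

Let $r_{v,i}$ be the least resource consumption of an $s$–$v$ path of cost at most $i$. Set $x_{s,i}:=0$, and for $u\ne s$ set
$$x_{u,i}:=\min\{\,r_{w,i-c(e)}+r(e)\ :\ e=(w,u)\in E,\ 1\le c(e)\le i\,\}.$$
Splitting a path after its last toll gives the recurrence used in [1, 3]:
$$r_{v,i}=\min_u\big(x_{u,i}+d_H(u,v)\big).\tag{2.1}$$
The optimum $C_{\rm opt}$ is the first $i$ with $r_{t,i}\le R$.

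Call $s$, $t$ and the endpoints of the tolls *terminals*. Only terminals have finite values $x_{u,i}$, and these values depend only on terminal entries of earlier rows. From now on, a row consists of its at most $2k+2$ terminal entries.

**Definition 2.** A *weighted set* is a non-empty set $S$ of vertices, called *sites*, with real weights $x_a$ for $a\in S$. Subsets inherit these weights. A *nearest-site structure* for $S$ takes a vertex $v$ and returns $\min_{a\in S}(x_a+d_H(a,v))$. If this value is finite, it also returns a site attaining it.

Vertices of infinite weight are always left out of $S$. Equation (2.1) now gives the following.

**Lemma 3.** *A row can be computed in time $O(k)$, plus the time to build one nearest-site structure for $O(k)$ sites and to query it $O(k)$ times.*

**Remark 4.** A folklore dimension count shows that we cannot simply replace $H$ by a small graph. Take vertices $(i,j)$ with $1\le i\le k$ and $0\le j\le k$. Give the edge $(i,j-1)\to(i,j)$ length $i+\eta_{ij}$ with $\eta_{ij}\in[0,1]$, and give the edge $(i,j)\to(i+1,j)$ length zero. The distance from $(i,0)$ to $(k,j)$ is $ij+\sum_{j'\le j}\eta_{ij'}$. For $1\le i,j\le k$, these planar distance matrices fill a set of dimension $k^2$. The matrices realised by graphs with fewer than $k^2$ edges lie in finitely many subspaces of smaller dimension.

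## 3 Nearest-Site Structures

### 3.1 Owners

We will add artificial edges of length $\omega$, a formal quantity larger than every real number. Values $j\omega+z$ are stored as pairs and compared lexicographically. A final answer with $j>0$ is reported as $\infty$, so artificial edges do not change any answer.

Suppose that $H$ is strongly connected, possibly through such edges. Number the vertices, and fix a shortest path tree $T_a$ from each vertex $a$. For sites $a,b$, write $a\preceq_v b$ if
$$(x_a+d_H(a,v),\,a)\le(x_b+d_H(b,v),\,b)$$
lexicographically. The *owner* $\operatorname{own}_S(v)$ is the least site of $S$ in this order.

**Lemma 5.** *Let $u$ lie on the path from $a$ to $v$ in $T_a$. If $b\preceq_u a$, then $b\preceq_v a$. In particular, $\operatorname{own}_S(v)=a$ implies $\operatorname{own}_S(u)=a$.*

*Proof.* We have $d_H(b,v)\le d_H(b,u)+d_H(u,v)$ and $d_H(a,v)=d_H(a,u)+d_H(u,v)$. This proves the first claim. For the second, take $b=\operatorname{own}_S(u)$. ∎

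### 3.2 Previous Results

**Definition 6.** A graph is *$q$-nearly embedded* if it is given as a union $H_0\cup H_1\cup\dots\cup H_p$ with $p\le q$ such that the following hold.

- $H_0$ is embedded in a surface of Euler genus at most $q$.
- The *vortices* $H_1,\dots,H_p$ are pairwise vertex-disjoint. The set $V(H_0)\cap V(H_i)$ is the *rim* of $H_i$.
- There are $p$ disjoint closed discs in the surface. The $i$-th disc meets $H_0$ exactly in the rim of $H_i$, which lies on its boundary.
- Each vortex has a path decomposition with one bag $\beta(u)$ for each rim vertex $u$, in the order of the rim along the disc. The bags satisfy $u\in\beta(u)$ and $|\beta(u)|\le q$.

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is its induced subgraph with each of its adhesion sets made a clique.

**Theorem 7** (Robertson, Seymour [23]; algorithm in [24]). *There is a constant $q=q(h)$ such that every $K_h$-minor-free graph has a tree decomposition in which adhesion sets have size at most $q$, and every torso is $q$-nearly embedded after deleting at most $q$ vertices, called apices. The decomposition, apices and embeddings can be computed in time $O(n^3)$.*

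**Theorem 8.** *Consider a $K_h$-minor-free graph with $n$ vertices.*

1. *Given non-negative vertex weights, one can find in time $O(n^2)$ a set of $O(\sqrt n)$ vertices whose removal leaves only components with at most $2/3$ of the total weight* [25].
2. *Given $1\le\ell\le n$, one can compute an $\ell$-division in time $\tilde O(n)$. This is a partition of the edges into $O(n/\ell)$ subgraphs, called pieces. Each piece has $O(\ell)$ vertices, of which $O(\sqrt\ell)$ are boundary vertices shared with other pieces* ([26]; see [15, Theorem 40]).

### 3.3 Trails and Strips

From here through Lemma 17, $H$ is a $q$-nearly embedded directed graph with non-negative lengths, where $q$ is constant. We first normalise it.

1. Give every missing reverse edge length $\omega$. Subdivide every edge of $H_0$, assigning the whole length in each direction to the first half.
2. Extend each rim to at least three vertices, using new vertices with singleton bags. Add a cycle through the rim along the boundary of its disc, and make every bag a clique within its vortex.
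3. Place a new vertex, the *hub*, in each disc and join it to the rim.
4. Add vertices and edges outside the discs until the embedded graph is a simple triangulation $M$, with at least four vertices, of a connected closed surface of Euler genus at most $q$.

The last step is standard: make the embedding cellular, and fill each non-triangular face with a ring of new vertices and a centre.

Edges added in steps 2 and 4 have length $\omega$ in both directions. The hubs belong to $M$ but not to $H$, so $H_0$ is now $M$ without its hubs. The graph $H$ is strongly connected and has grown by a constant factor. We write $n$ for its new number of vertices.

Every vertex $v$ of $H$ receives a fixed *home face* $\varphi(v)$ of $M$. If $v\in V(H_0)$, this is a face incident with $v$. Otherwise, it is a face incident with some rim vertex $u$ such that $v\in\beta(u)$.

**Definition 9.** For $a\in V(H)$ and $v\in V(H_0)$, the *trail* $\tau(a,v)$ is the following path in $M$. Start at $v$ and walk towards the root of $T_a$. Stop at the first vertex that is $a$ or a rim vertex, which may be $v$ itself. If it is a rim vertex, append its hub. The trail of a hub consists of that hub alone.

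For a weighted set $A$, the *trail of $v$* is $\tau(\operatorname{own}_A(v),v)$. For a set $D$ of faces, $P_A(D)$ is the union of the trails of their corners.

By Lemma 5, the trail of any vertex on a trail is the remaining part of that trail. Hence the trails form a rooted spanning forest $F_A$ of $M$. Each root is a hub or a site of $A$. Each trail contains at most one rim vertex.

Let $K_A$ be the graph on the faces of $M$ in which two faces are adjacent if they share an edge outside $F_A$. It is a subgraph of the dual of $M$ and has maximum degree three. For $v\in V(M)$, let
$$\Phi_A(v):=\{f: v\text{ lies on }P_A(\{f\})\}.$$
This set contains all faces incident with $v$.

**Lemma 10.**

1. *Each set $\Phi_A(v)$ is connected in $K_A$.*
2. *As sets of faces, the components of $K_A-D$ are the components of the dual of $M$ after deleting $D$ and the edges dual to $P_A(D)$. In particular, $K_A$ is connected.*

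*Proof.* Walk once around the subtree of $F_A$ rooted at $v$. This closed walk visits exactly the faces of $\Phi_A(v)$. It crosses only edges outside $F_A$, except that it crosses the parent edge of $v$ once if there is one. Omitting that crossing proves the first claim.

The graph in the second claim contains $K_A-D$ and has the same vertices. Any additional edge is dual to an edge $e$ of $F_A$ outside $P_A(D)$. Let $v$ be the child endpoint of $e$. Trails continue to the root, so $v$ is not on $P_A(D)$. Thus $\Phi_A(v)$ avoids $D$, and it connects the two faces at $e$ within $K_A-D$. ∎

**Definition 11.** Let $Z$ be a set of faces, which we call *marked*. A component of $K_A-f$ is *dead* if it is a tree, contains no marked face, and is joined to $f$ by exactly one edge. The set $B(A,Z)$ consists of $Z$ and of all faces $f$ of degree three in $K_A$ for which $K_A-f$ has no dead component.

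We write $B_A:=B(A,\varphi(A))$. The components of $K_A-B_A$ are called *strips*.

**Lemma 12.** *We have $|B(A,Z)|=O(|A|+|Z|)$, and this set can be computed from $F_A$ in time $O(n)$. Every strip has one or two neighbours in $B_A$.*

*Proof.* The forest $F_A$ has at most $|A|+q$ roots. By Euler's formula, the number of edges of $K_A$ exceeds its number of vertices by at most $|A|+2q$.

Delete unmarked vertices of degree one for as long as possible. The remaining graph $K'$ is connected and has the same excess. The deleted vertices form unmarked trees, each attached to $K'$ by one edge. Consequently, an unmarked face lies in $B(A,Z)$ exactly if it has degree three in $K'$. This gives the algorithm. Since $K'$ has at most $|Z|$ leaves, summing its degrees gives the size bound.

For $Z=\varphi(A)$, the graph $K'$ contains a marked face, so $K'-B_A$ consists of paths of vertices of degree two. A strip is either such a path with its attached trees, or a single tree attached to a face of $B_A$. ∎

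The next lemma shows that each face of $B_A$ can be discovered from three sites and three marks.

**Lemma 13.** *Let $f\notin\varphi(A)$ be a face, and let $Q\subseteq A$ be the set of owners of its corners other than hubs. Then $f\in B_A$ if and only if $f\in B(Q,Z)$ for some $Z\subseteq\varphi(A)$ with $|Z|\le3$.*

*Proof.* The corners have the same owners in $Q$ and in $A$, so $P:=P_A(\{f\})=P_Q(\{f\})$. A side of $f$ belongs to either forest exactly if it belongs to $P$. Hence $f$ has the same incident edges in $K_A$ and $K_Q$. By Lemma 10, the components of $K_A-f$ and $K_Q-f$ are the same sets of faces.

Let $Y$ be such a component with $Y\cap\varphi(A)=\emptyset$. We claim that it has equally many edges in $K_A$ and $K_Q$. It suffices to count, in each forest, the edges whose two faces both lie in $Y$.

The edges of $P$ contribute equally to both counts. Every other forest edge is the parent edge of a vertex $v$ outside $P$. By Lemma 10, all faces at such a vertex lie in one component. If that component is $Y$, then $v\notin A$, since otherwise $\varphi(v)\in Y$. In both forests, $v$ therefore has a parent edge exactly if it is not a hub. This proves the claim.

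It follows that $Y$ is a tree in $K_A$ exactly if it is a tree in $K_Q$. Thus $f\in B_A$ is equivalent to $f\in B(Q,\varphi(A))$. Finally, $K_Q-f$ has at most three components. One mark from each marked component suffices to keep it from being dead, and additional marks never create a dead component. ∎

Let $\Gamma_A$ be obtained from $K_A$ by contracting each strip to one vertex. It has $O(|A|)$ vertices and Euler genus at most $q$.

**Lemma 14.** *After preprocessing $H$ in time $O(n^{10})$, the following hold for every weighted set $A$ with $|A|\le\rho$.*

1. *The graph $\Gamma_A$ can be computed in time $O(\rho^7+\rho^2\log n)$. Afterwards, the vertex of $\Gamma_A$ containing a given face can be found in time $O(\rho)$.*
2. *Every strip belongs to a family $\mathcal Y$ of $O(n^9)$ sets of faces that does not depend on $A$.*

*Proof.* We store all distances, all trees $T_a$, and the rim vertex on each trail. For each pair $a,b$, we sort the vertices $v$ by $d_H(a,v)-d_H(b,v)$. Whatever the weights are, the set $\{v:a\preceq_v b\}$ is a prefix of this list, and binary search finds its length. We then build two tables.

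The first table is indexed by a set $Q$ of at most three vertices, a prefix length for each pair in $Q$, and a set $Z$ of at most three faces. The prefix lengths determine all owners in $Q$, and hence $F_Q$. The entry stores $B(Q,Z)$. Indices that do not define a forest are skipped, as no weights produce them. There are $O(n^9)$ entries, each computed in time $O(n)$.

The second table is indexed by two faces $f,f'$, possibly equal, and a proposed owner for each corner. This determines at most six trails. Delete $f$, $f'$ and the edges dual to these trails from the dual of $M$. The entry stores the component of every remaining face. There are $O(n^8)$ entries, each computed in time $O(n)$.

Let $\mathcal Y$ consist of all components recorded in the second table. By Lemma 12, every strip is a component of $K_A-\{f,f'\}$ for some $f,f'\in B_A$. By Lemma 10, it lies in $\mathcal Y$.

Given $A$, we look up $B(Q,Z)$ for all $O(\rho^6)$ choices of $Q\subseteq A$ and $Z\subseteq\varphi(A)$. Each list has constant size. We keep a listed face if the set of owners of its corners in $A$ equals $Q$, which takes time $O(\rho)$ to check. By Lemma 13, the kept faces and $\varphi(A)$ together form $B_A$.

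Next, consider each $f\in B_A$ and each neighbour $g$ of $f$ in $K_A$. These neighbours are determined by the owners of the corners of $f$. If $g\notin B_A$, we use the second table to find $f'\in B_A$ such that the component of $g$ in $K_A-\{f,f'\}$ contains no face of $B_A$. This component is the strip of $g$, and the table entry tests membership in it in constant time. These tests identify repeated strips and yield $\Gamma_A$ in time $O(\rho^3)$. A face is located by trying all vertices of $\Gamma_A$. ∎

We now show that a separator of $K_A$ also separates sites from the vertices they could own, apart from sites that are detected at a few *guards*.

**Lemma 15.** *For a set $D$ of faces, let $W$ consist of their corners other than hubs, together with the bags $\beta(u)$ of all rim vertices $u$ on $P_A(D)$. Then $|W|=O(|D|)$. If $S\supseteq A$ and $b=\operatorname{own}_S(v)$, then at least one of the following holds.*

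1. *Some guard $w\in W$ satisfies $b\preceq_w\operatorname{own}_A(w)$.*
2. *The faces $\varphi(b)$ and $\varphi(v)$ lie in the same component of $K_A-D$.*

*Proof.* The size bound holds because each trail contains at most one rim vertex.

For a vertex $z$ of $H$ outside the vortices, let $\Psi(z):=\Phi_A(z)$. For $z$ in a vortex, including its rim, let
$$\Psi(z):=\bigcup_{u\,:\,z\in\beta(u)}\Phi_A(u).$$
The rim vertices in this union are consecutive, and consecutive rim vertices share a face. By Lemma 10, every $\Psi(z)$ is therefore connected in $K_A$. It also contains $\varphi(z)$. If $z,z'$ are adjacent in $H$, they share a face or a bag, so $\Psi(z)$ and $\Psi(z')$ intersect.

Consider the path from $b$ to $v$ in $T_b$. If $\Psi(z)$ avoids $D$ for every $z$ on this path, the second alternative follows.

Otherwise, choose $z$ on the path such that $\Psi(z)$ meets $D$. Lemma 5 gives $b=\operatorname{own}_S(z)$, and hence $b\preceq_z\operatorname{own}_A(z)$. If $z$ lies in a vortex, then $z\in W$ and we are done. If not, $z$ lies on the trail of a corner $w\in W$. For $a:=\operatorname{own}_A(w)$, the vertex $z$ is then on the path from $a$ to $w$ in $T_a$. Lemma 5 gives $\operatorname{own}_A(z)=a$, and then $b\preceq_w a$. ∎

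### 3.4 Main Results

We now choose $A$ at random. Set $\rho:=\lceil\kappa\log^4n\rceil$, where $\kappa$ is a sufficiently large constant depending on $q$. The constants hidden in the next lemma do not depend on $\kappa$.

**Lemma 16.** *Let $S$ be a weighted set with $|S|>\rho$. In expected time $O(|S|\rho^6)$, we can compute a subset $S_0\subseteq S$ and a labelling $\sigma$ of $V(H)$ with the following properties. The labelling may use a special value $\bot$ and can be evaluated in time $O(\rho)$.*

1. *$|S_0|=O(|S|\log n/\sqrt\rho)$.*
2. *Each label other than $\bot$ is given to at most $2|S|/3$ sites.*
3. *If $b=\operatorname{own}_S(v)\notin S_0$, then $\sigma(v)=\sigma(b)\ne\bot$.*

*Proof.* Let $A$ be the set obtained by $\rho$ independent uniform draws from $S$. Put $j:=\lceil|S|\ln(4n)/\rho\rceil$, which is $O(|S|\log n/\rho)$. The *load* of a set of faces is the number of sites of $S$ whose home face it contains.

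For a fixed vertex $w$, the sample misses the first $j$ sites in the order $\preceq_w$ with probability at most $1/(4n)$. A fixed member of $\mathcal Y$ with load above $2|S|/3$ avoids $\varphi(A)$ with probability at most $3^{-\rho}$. Every strip belongs to $\mathcal Y$ and avoids $\varphi(A)$. By a union bound, the following both hold with probability at least $1/2$:

- For every vertex $w$, at most $j$ sites $b\in S$ satisfy $b\preceq_w\operatorname{own}_A(w)$.
- Every strip has load at most $2|S|/3$.

Compute $\Gamma_A$ and the loads of its vertices by Lemma 14. Since $\Gamma_A$ has bounded genus, it excludes a fixed clique minor, and Theorem 8 gives a separator of size $O(\sqrt\rho)$. Replace each strip in the separator by its at most two neighbours. This yields a set $D\subseteq B_A$ of size $O(\sqrt\rho)$.

Each component of $\Gamma_A-D$ is a single strip or is contained in a component left by the original separator. Its load is thus at most $2|S|/3$. These components correspond to those of $K_A-D$.

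Let $\sigma(v)$ be the component containing $\varphi(v)$, or $\bot$ if $\varphi(v)\in D$. Let $S_0$ consist of the sites $b$ with $b\preceq_w\operatorname{own}_A(w)$ for some guard $w$ of $D$. Then $|S_0|\le j|W|$, which proves the first property. The third property is Lemma 15.

One attempt takes time $O(\rho^7+|S|\rho)\subseteq O(|S|\rho^6)$. We check the two conditions above for the guards and strips that occur, and draw a new sample if a check fails. The expected number of attempts is at most two. ∎

**Lemma 17.** *After preprocessing a $q$-nearly embedded graph in time $O(n^{10})$, a nearest-site structure for any weighted set $S$ can be built in expected time $\tilde O(|S|)$. It has size $\tilde O(|S|)$ and query time $\tilde O(1)$.*

*Proof.* We build a search tree whose root holds $S$. A node holding at most $\rho$ sites is a leaf. At any other node, we apply Lemma 16, store $\sigma$, and put $S_0$ aside. Of the other sites, those labelled $\bot$ are discarded. The rest are distributed to children according to their labels.

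The tree has depth $O(\log n)$, and the sets on each level are disjoint. It is therefore built in expected time $O(|S|\rho^6\log n)$. The total number of sites put aside is
$$O(|S|\log^2n/\sqrt\rho),$$
which is at most $|S|/2$ if $\kappa$ is large enough. We build a second tree for these sites, and continue in this way. This produces $O(\log n)$ trees whose root sets shrink geometrically.

A query $v$ descends in each tree by following the labels $\sigma(v)$, and stops if the required child does not exist. It returns the best site in the leaves it reaches. This takes time $O(\rho\log^2n)$.

For correctness, let $b=\operatorname{own}_S(v)$, and consider the last tree whose root holds $b$. In this tree, $b$ is never put aside. Moreover, $b$ owns $v$ in every subset of $S$ that contains $b$. By the third property of Lemma 16, the site $b$ and the query move to the same child at every step. The query therefore reaches a leaf holding $b$. ∎

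It remains to handle apices and tree decompositions.

**Theorem 18.** *Let $H$ be a $K_h$-minor-free directed graph with $n$ vertices and non-negative real lengths. After preprocessing in time $O(n^{10})$, a nearest-site structure for any weighted set $S$ can be built in expected time $\tilde O(|S|)$. It has size $\tilde O(|S|)$ and query time $\tilde O(1)$.*

*Proof.* Compute all distances and the decomposition from Theorem 7. As in every tree decomposition, there is a bag $U$ such that each component of $H-U$ has at most $n/2$ vertices. Components here refer to the underlying undirected graph.

The neighbours of such a component lie in one adhesion set. We call them the *ports* of each vertex in the component. A vertex of $U$ is its own only port.

For every edge $\{u,u'\}$ of the torso of $U$, give its two directions the lengths $d_H(u,u')$ and $d_H(u',u)$, using $\omega$ for infinity. Let $H'$ be the torso without its apices. We claim that $d_H(a,v)$ is the minimum of the following values:

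1. $d_N(a,v)$, if $a$ and $v$ lie in the same component $N$ of $H-U$;
2. $d_H(a,z)+d_H(z,v)$, for an apex $z$;
3. $d_H(a,u)+d_{H'}(u,u')+d_H(u',v)$, for ports $u$ of $a$ and $u'$ of $v$ that are not apices.

None of these values is smaller than $d_H(a,v)$. A shortest path that avoids $U$ gives equality in the first case, and one through an apex gives equality in the second. Any other shortest path first meets $U$ in a port of $a$ and last meets it in a port of $v$. Its consecutive vertices in $U$ are adjacent in $H'$, so it gives equality in the third case.

We preprocess $H'$ by Lemma 17 and each component $N$ recursively. Since the sizes halve, the total time is $O(n^{10})$ and the recursion has depth $O(\log n)$.

Given $S$, we treat the three cases separately. For the first, we recurse on each component that contains sites. For the second, we compute the best site for each apex. For the third, we apply Lemma 17 to the ports of the sites in $H'$. A port $u$ receives the least value $x_a+d_H(a,u)$ among the sites $a$ that have $u$ as a port, and it remembers that site.

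On each level of the recursion, a site contributes $O(1)$ ports. A query inspects $O(1)$ apices, makes $O(1)$ queries in $H'$, and continues in at most one component. The stated bounds follow. ∎

Together with Lemma 3, this answers our question.

**Corollary 19.** *If the free subgraph is $K_h$-minor-free, then after $O(n^{10})$ preprocessing every row can be computed in expected time $\tilde O(k)$.*

This preprocessing pays off only when there are very many rows. For smaller $C$, we apply it to the pieces of a division, following the pattern of [6].

**Lemma 20.** *Suppose that the free subgraph is $K_h$-minor-free, and let $1\le\ell\le n$. After $\tilde O(n\ell^9)$ preprocessing, every row can be computed in expected time $\tilde O(k+n/\ell^{1/4})$.*

*Proof.* Compute an $\ell$-division of $H$, and apply the preprocessing of Theorem 18 to every piece and to its reverse. This takes time $\tilde O(n\ell^9)$. For a terminal that is isolated in $H$, equation (2.1) is trivial. We evaluate the other entries in three steps.

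1. In each piece, build a structure for its non-boundary terminals with their weights $x_{u,i}$, and query its boundary vertices. Label each boundary vertex with the least answer it receives, or with its own weight if that is smaller.
2. Starting from these labels, run Dijkstra's algorithm on the boundary vertices. Each piece $N$ contributes an edge of length $d_N(a,v)$ for every ordered pair of its boundary vertices. Let $y_v$ be the resulting distances.
3. In each piece, build a structure for its boundary vertices with weights $y_v$ and its non-boundary terminals with weights $x_{u,i}$. Query these terminals.

Every path splits at boundary vertices into subpaths within single pieces, so these steps are correct. Steps 1 and 3 take expected time $\tilde O(k+n/\sqrt\ell)$.

We implement step 2 without inspecting all of its edges. Let $\theta:=\lceil\ell^{1/4}\rceil$, and split the boundary of each piece into $O(\theta)$ groups of size at most $\theta$. For each piece $N$ we maintain:

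- a *buffer* of fewer than $\theta$ settled vertices whose outgoing edges for $N$ have not yet been relaxed;
- for each group, a nearest-site structure in the reverse of $N$, whose sites are the unsettled vertices of the group with weight zero;
- for each group, a *key*, namely the minimum of $y_a+d_N(a,v)$ over buffered vertices $a$ and unsettled vertices $v$ of the group, together with a minimising pair.

The explicit labels of unsettled vertices and all keys are kept in one priority queue. Its minimum is the least tentative distance in Dijkstra's algorithm, so it identifies the next vertex to settle. We stop when no finite entry remains.

When a vertex $v$ is settled, we do the following in each piece containing it. First, remove $v$ from its group, rebuild the structure of that group, and recompute its key with one query per buffered vertex. Then add $v$ to the buffer and update each key with one query. This takes expected time $\tilde O(\theta)$.

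If the buffer now has $\theta$ elements, build a structure for them in $N$ with weights $y_a$. Query all $O(\theta^2)$ boundary vertices and update their explicit labels. Then empty the buffer and reset the keys to infinity. This costs $\tilde O(\theta)$ per buffered vertex.

There are $O(n/\sqrt\ell)$ pairs of a piece and one of its boundary vertices. Step 2 thus takes expected time $\tilde O(n/\ell^{1/4})$. ∎

**Theorem 21.** *If the costs are non-negative integers and the free subgraph is $K_h$-minor-free, an optimal RSP solution can be found in expected time*
$$\tilde O\big(\min\{nC^{36/37},\,n^{10}\}+kC\big).$$

*Proof.* For $L=1,2,4,\dots$, compute the rows $0,\dots,L$, and stop at the first row with $r_{t,i}\le R$. The last phase has $L\le2C$.

In phase $L$, let $\ell:=\lceil L^{4/37}\rceil$. If $\ell<n$, we use Lemma 20, and the phase takes expected time
$$\tilde O\big(n\ell^9+Ln/\ell^{1/4}+kL\big)=\tilde O\big(nL^{36/37}+kL\big).$$
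In these phases, $nL^{36/37}\le n^{10}$. Once $\ell\ge n$, we switch to Corollary 19. Its preprocessing is performed only once, at a point where $n^{10}=O(nL^{36/37})$. Summing over the phases gives the claimed time for computing $C_{\rm opt}$.

To obtain a path, we store a minimising predecessor with each computed value. Tracing these back gives a feasible walk of cost at most $C_{\rm opt}$. It consists of tolls and of shortest paths within pieces, each specified by its endpoints. Removing the closed subwalks between repeated endpoints leaves $O(k+n/\sqrt\ell)$ segments.

The stored shortest path trees expand these segments in time $O(k\ell+n\sqrt\ell)$. If Corollary 19 was used, there are $O(k)$ segments and the time is $O(kn)\subseteq O(kC)$. Both are within the bound. Removing any remaining cycles increases neither cost nor resource consumption. ∎

**Remark 22.** Theorem 18 covers every minor-closed class except the class of all graphs. In a bipartite graph with all edges directed from one side to the other, querying the second side computes a Boolean matrix–vector product. An extension to all graphs, with any polynomial preprocessing time, would therefore refute the online matrix–vector conjecture [27].

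**Distance Oracles.** Karczmarz and Zheng [14] give exact distance oracles of subquadratic size for real-weighted $K_h$-minor-free directed graphs. Their query time is logarithmic, and their space exponent tends to two as $h$ grows. With polylogarithmic query time, Theorem 18 gives an exponent independent of $h$.

**Corollary 23.** *A $K_h$-minor-free directed graph $H$ with non-negative real lengths has an exact distance oracle of size $\tilde O(n^{2-1/19})$ and query time $\tilde O(1)$.*

*Proof.* Preprocess the pieces of an $\ell$-division. For every vertex $u$ and piece $N$, store a structure for the boundary vertices $a$ of $N$ with weights $d_H(u,a)$. Include $u$ with weight zero if it lies in $N$. For $v\in V(N)$, this structure returns $d_H(u,v)$. The total size is $\tilde O(n\ell^9+n^2/\sqrt\ell)$. Choose $\ell=\lceil n^{2/19}\rceil$. ∎

## 4 Conclusions

If the zero-cost edges exclude a fixed minor, polynomial preprocessing reduces the expected time for a row of the RSP dynamic program to $\tilde O(k)$. This is the size of the row, up to logarithmic factors. It yields an exact algorithm for integer costs with expected running time $\tilde O(nC^{36/37}+kC)$.

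We have not optimised the exponents, and the constants inherited from the structure theorem are large. We leave open whether the preprocessing in Theorem 18 can be made almost linear, which would give a total time of $n^{1+o(1)}+\tilde O(kC)$.

## References

[1] D. Holzmüller. Improved approximation schemes for the restricted shortest path problem. arXiv:1711.00284, 2017.

[2] R. Hassin. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* 17, 1992.

[3] G. Xue, W. Zhang, J. Tang, K. Thulasiraman. Polynomial time approximation algorithms for multi-constrained QoS routing. *IEEE/ACM Trans. Netw.* 16, 2008.

[4] M. Henzinger, P. Klein, S. Rao, S. Subramanian. Faster shortest-path algorithms for planar graphs. *J. Comput. Syst. Sci.* 55, 1997.

[5] S. Tazari, M. Müller-Hannemann. Shortest paths in linear time on minor-closed graph classes, with an application to Steiner tree approximation. *Discrete Appl. Math.* 157, 2009.

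[6] J. Fakcharoenphol, S. Rao. Planar graphs, negative weight edges, shortest paths, and near linear time. *J. Comput. Syst. Sci.* 72, 2006.

[7] V. Ashvinkumar, A. Bernstein, A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. arXiv:2410.17179, 2024.

[8] V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

[9] S. Cabello. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. arXiv:1702.07815, 2017.

[10] P. Gawrychowski, H. Kaplan, S. Mozes, M. Sharir, O. Weimann. Voronoi diagrams on planar graphs, and computing the diameter in deterministic $\tilde O(n^{5/3})$ time. arXiv:1704.02793, 2017.

[11] I. Boneh, S. Golan, S. Mozes, D. Prigan, O. Weimann. Faster construction of a planar distance oracle with $\tilde O(1)$ query time. arXiv:2503.18425, 2025.

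[12] S. Mozes, D. Prigan. Distances in planar graphs are almost for free! arXiv:2603.26313, 2026.

[13] H. Le, C. Wulff-Nilsen. VC set systems in minor-free (di)graphs and applications. SODA 2024.

[14] A. Karczmarz, D. W. Zheng. Subquadratic algorithms in minor-free digraphs: (weighted) distance oracles, decremental reachability, and more. SODA 2025.

[15] A. Karczmarz, M. Włodarczyk. Breaking two barriers for dynamic planar reachability. arXiv:2610.13473, 2026.

[16] D. Marx, M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. ESA 2015.

[17] M. Pilipczuk, E. J. van Leeuwen, A. Wiese. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. ESA 2018.

[18] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[19] M. Grohe. Local tree-width, excluded minors, and approximation algorithms. *Combinatorica* 23, 2003.

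[20] V. Dujmović, P. Morin, D. Wood. Layered separators in minor-closed graph classes with applications. *J. Combin. Theory Ser. B* 127, 2017.

[21] I. Abraham, C. Gavoille. Object location using path separators. PODC 2006.

[22] T. Chan. A dynamic data structure for 3-D convex hulls and 2-D nearest neighbor queries. *J. ACM* 57, 2010.

[23] N. Robertson, P. Seymour. Graph minors. XVI. Excluding a non-planar graph. *J. Combin. Theory Ser. B* 89, 2003.

[24] M. Grohe, K. Kawarabayashi, B. Reed. A simple algorithm for the graph minor decomposition: logic meets structural graph theory. SODA 2013.

[25] N. Alon, P. Seymour, R. Thomas. A separator theorem for graphs with an excluded minor and its applications. STOC 1990.

[26] G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16, 1987.

[27] M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015.
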